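# Dimension and convergence rates of convex outcome weighted learning for treatments with hierarchical structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical outcome-weighted angle-based learning selects one of $m$ treatments on a tree by fitting a function with $m-1$ outputs. We study how far the number $K$ of outputs can be reduced. We consider randomized trials with bounded rewards, under a quantitative dominating path assumption with a sufficiently small constant. A convex surrogate is evaluated by the worst-case excess risk of its empirical minimizer over finite classes of bounded size that contain a population minimizer. For complete binary trees, we determine the optimal rate for every $K\ge\log_2m$. It is $n^{-1/(s+1)}$, where $s$ is the least integer with $K_s\le K$. The threshold $K_s$ is explicit, and equals $s(m^{1/s}-1)$ when $s$ divides $\log_2m$. Thus removing one output slows the rate from $n^{-1/2}$ to $n^{-1/3}$, while about $2\sqrt m$ outputs still attain $n^{-1/3}$. We also give upper and lower bounds for every tree. The lower bounds cover all continuous convex losses whose conditional risks attain their minima, including losses that depend on $n$.

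**Keywords and phrases:** Convex surrogate, individualized treatment rule, label embedding, lower bound, top–down strategy.

## 1. Introduction

Outcome weighted learning (OWL) estimates an individualized treatment rule (ITR) by minimizing a reward-weighted surrogate loss [18]. Treatments are often grouped into classes and subclasses. For this situation, Fan et al. [4] proposed hierarchical outcome-weighted angle-based learning (HOAL), based on the label embedding of [3]. HOAL embeds a tree with $m$ leaves in $\mathbb R^{m-1}$ and assigns treatments from the top down. Its Fisher consistency is proved under a dominating path assumption, which says that the best treatment is reached by always entering the class with the largest mean reward. A root-$n$ rate, up to a logarithm, is derived in an example.

The low dimension is one of the main motivations for HOAL. However, a top–down decision on a balanced binary tree uses only $\log_2m$ comparisons. It is therefore natural to ask whether $m-1$ outputs are needed when a dominating path exists.

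The dimension of convex surrogates has been studied mainly through consistency. Without distributional assumptions, $m$-class classification needs $m-1$ outputs [12]; see [5] for extensions. Logarithmic dimension is possible when the best class leads by a fixed amount [1, 10, 17], but these methods can have a nonvanishing error when the lead is small. Surrogates for the tree-distance loss are studied in [13, 15]. None of these results settles our question, since a dominating path restricts the distribution while allowing arbitrarily small treatment effects.

Convergence rates are usually obtained from an inequality between the excess risk and the excess surrogate risk [2]; see [16] for OWL. Smooth losses tend to have faster surrogate rates but weaker inequalities, and the two effects often cancel [6, 9]. A lower bound for all convex losses has to account for both effects.

In this paper, we show that the dimension determines the exponent of the best rate. There are three contributions. First, for every tree we construct convex losses in which different branches share coordinates. A construction with $s$ stages attains the rate $n^{-1/(s+1)}$. Second, we prove that any convex surrogate with a faster rate than $n^{-1/(s+2)}$ has at least $s(m^{1/s}-1)$ outputs. In particular, the dimension of HOAL is the smallest that permits a root-$n$ rate, on every tree. The proof converts a surrogate into $s$ rounds of linear queries about the mean rewards. Third, for complete binary trees we obtain matching bounds at every dimension $K\ge\log_2m$. All rates refer to the model and the worst-case criterion of Section 2.

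Section 2 gives the setting and the new losses. Section 3 states the theory, Section 4 contains examples, and Section 5 is a discussion. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Individualized treatment rules and dominating paths

The treatments are the $m\ge2$ leaves of a tree in which each nonleaf node has at least two children. Let $\mathcal A$ be the set of leaves and $\mathcal T$ the set of nonroot nodes. We write $\mathrm{Par}$, $\mathrm{Chi}$ and $\mathrm{Sib}$ for parent, children and siblings. The nonroot nodes on the path to $a$, including $a$, form $\mathrm{path}(a)$.

We observe $n$ independent copies of $Z=(X,A,R)$, where $|R|\le1$ and the covariate space has at least two points. Treatment $a$ is assigned with known probability $\pi_a>0$, independently of $X$. Let $R(x,a)=E(R\mid X=x,A=a)$. For a node $w$ and a vector $r\in\mathbb R^m$, define
$$\pi_w=\sum_{a\text{ below }w}\pi_a,\qquad r(w)=\frac1{\pi_w}\sum_{a\text{ below }w}\pi_ar_a,\qquad \mathrm{osc}_r(w)=\max_{a,a'\text{ below }w}(r_a-r_{a'}).$$

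**Definition 1.** Let $\kappa>0$. A vector $r$ is *$\kappa$-dominated* if some leaf $a^*$ maximizing $r_a$ satisfies
$$r(w)-r(w')\ge\kappa\,\mathrm{osc}_r(\mathrm{Par}(w)),\qquad w\in\mathrm{path}(a^*),\ w'\in\mathrm{Sib}(w).\tag{2.1}$$
Denote the set of such vectors by $\mathcal C_\kappa$. Let $\mathcal P_\kappa$ be the set of distributions with $R(x,\cdot)\in\mathcal C_\kappa$ for all $x$.

Assumption 1 of [4] corresponds to $\kappa=0$. A vector that satisfies it with strict inequalities belongs to some $\mathcal C_\kappa$. The set $\mathcal C_\kappa$ is invariant under positive scaling and the addition of constants, so (2.1) puts no lower bound on the treatment effects.

### 2.2. Convex surrogates

**Definition 2.** A *convex surrogate of dimension $K$* consists of a convex set $\mathcal U\subset\mathbb R^K$, a real loss $V(u,A,R)$ that is continuous and convex in $u\in\mathcal U$, and a measurable decoder $\mathcal D:\mathcal U\to\mathcal A$. We require that
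$$\sum_a\pi_a\{p_aV(u,a,1)+(1-p_a)V(u,a,0)\}$$
attains its minimum over $\mathcal U$ for every $p\in(0,1)^m$.

The dependence on $(A,R)$ is arbitrary, so regression losses are included along with outcome weighted losses. The decoder need not be top–down.

For a measurable function $f$ with values in $\mathcal U$, write $V(f,Z)=V(f(X),A,R)$. Let $f^*$ minimize $EV(f,Z)$ over all such functions. The excess risk and the excess surrogate risk are
$$e(f)=E\big\{\max_aR(X,a)-R(X,\mathcal D(f(X)))\big\},\qquad e_V(f)=E\{V(f,Z)-V(f^*,Z)\}.$$
Given a class $\mathcal F$, let $\hat f$ minimize $\sum_{i=1}^nV(f,Z_i)$ over $\mathcal F$, with ties broken in any way. We study
$$\Delta_n(K)=\inf_{(\mathcal U,V,\mathcal D)}\ \sup_{P\in\mathcal P_\kappa}\ \sup_{\mathcal F}\ E\,e(\hat f).\tag{2.2}$$
The infimum is over convex surrogates of dimension $K$, which may depend on $n$ and $\kappa$. The last supremum is over classes of at most two functions that contain a minimizer $f^*$. Thus neither approximation error nor model complexity contributes to (2.2). Our upper bounds hold for all finite classes.

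### 2.3. Gated loss functions

A *block* at a nonleaf node $v_0$ is a set $\mathcal B$ of nonleaf nodes that contains $v_0$ and the parent of each of its other elements. Its set $\mathcal E$ of *exits* consists of the children of its elements that lie outside $\mathcal B$. Note that $|\mathcal E|-1=\sum_{v\in\mathcal B}(|\mathrm{Chi}(v)|-1)$. Set $W_s(v)=0$ for leaves. For nonleaf nodes, set $W_0(v_0)=\infty$ and
$$W_s(v_0)=\min_{\mathcal B}\Big\{|\mathcal E|-1+\max_{q\in\mathcal E}W_{s-1}(q)\Big\}.$$
Write $W_s$ for the value at the root, so that $W_1=m-1$. Let $D=\max_a\sum_{w\in\mathrm{path}(a)}|\mathrm{Sib}(w)|$.

**Proposition 1.** *Let $s\ge1$. Every tree has $W_s\le sDm^{1/s}$. A complete $b$-ary tree whose height is divisible by $s$ has $W_s\le s(m^{1/s}-1)$. The complete binary tree with $m=2^h$ leaves has $W_s\le K_s$, where*
$$K_s=\min\Big\{\sum_{j=1}^s(2^{h_j}-1):\ h_j\in\mathbb Z_{\ge0},\ \sum_{j=1}^sh_j=h\Big\}.\tag{2.3}$$

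The minimum in (2.3) is attained when the $h_j$ differ by at most one. In particular, $K_1=m-1$ and $K_h=h$.

We now construct a loss of any dimension $K\ge W_s$. Let $\mathcal I=\mathcal T\times\{+1,-1\}$. Given a node $v_0$, a stage $j\in\{1,\dots,s+1\}$ and an integer $d\ge W_{s+1-j}(v_0)$, we define a decoder and functions $\Psi_i(\tau,u)$, $i\in\mathcal I$, on $[0,1]\times\mathbb R^d$. The gate $\tau$ measures how decisively the earlier stages have selected $v_0$.

If $v_0$ is a leaf, let $\Psi_i(\tau,u)=L\|u\|$ and let the decoder return $v_0$.

Otherwise, take a block attaining $W_{s+1-j}(v_0)$ and split $u=(y,z)$, where $y$ has $|\mathcal E|-1$ coordinates. Identify $y$ isometrically with score vectors $y^v=(y_w)_{w\in\mathrm{Chi}(v)}$, $v\in\mathcal B$, each summing to zero. Put $y_w=0$ if $\mathrm{Par}(w)\notin\mathcal B$. All exits share the vector $z$. Let $\Psi_i^q(\cdot,z)$ be the functions of exit $q$ at stage $j+1$, built with a common value of $L$. The decoder follows the largest scores through $\mathcal B$, breaking ties to the left. It then applies the decoder of the exit reached to $z$.

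Let $M_q(y)$ be the hierarchy margin of $q$ within the block. It is the minimum of $y_w-y_{w'}$ over the nodes $w\ne v_0$ on the path from $v_0$ to $q$ and their siblings $w'$. Define
$$\Phi(\tau,t)=\frac{(t_+)^2}{2\tau^{1-1/j}},\qquad t_q=\Phi(\tau,M_q(y)),\qquad Q=\sum_{v\in\mathcal B}\ \sum_{w,w'\in\mathrm{Chi}(v)}\Phi(\tau,y_w-y_{w'}),$$
with $\Phi(0,0)=0$. Let $\Omega=\{(y,z):\|y^v\|\le1\text{ for }v\in\mathcal B,\ \|z\|\le C_1\}$. For $i=(w,\sigma)$, set
$$N_i(\tau,u)=-\sigma y_w+B\sum_{q\in\mathcal E}(Q-t_q)+\max_{q\in\mathcal E}\Psi^q_i(t_q,z),\qquad u\in\tau\Omega,\tag{2.4}$$
$$\Psi_i(\tau,u)=B'\tau+\min_{u'\in\tau\Omega}\{N_i(\tau,u')+L\|u-u'\|\},\qquad u\in\mathbb R^d.\tag{2.5}$$
The constants $C_1,B,L,B'$ are chosen sufficiently large, from the leaves upward, as described in Appendix B. The last term of (2.4) gives $z$ to the selected exit. The middle term restores convexity, in the spirit of Hartman's composition rule for differences of convex functions [7].

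Finally, take the functions of the root at stage 1, with $d=K$. The *gated loss* is
$$V(u,A,R)=\sum_{w\in\mathrm{path}(A)}\frac{|R|}{\pi_w}\big\{\Psi_{(w,\mathrm{sgn}R)}(1,u)+\|u\|^2\big\},\tag{2.6}$$
where $\mathrm{sgn}\,0=+1$. Its domain $\mathcal U$ is a sufficiently large closed ball.

## 3. Statistical theory

### 3.1. Fisher consistency and convergence rate of excess risk

**Theorem 1.** *For any tree, $s\ge1$ and $K\ge W_s$, the gated loss is a bounded convex surrogate that depends on neither $n$ nor $\kappa$. For each $\kappa>0$ there is a constant $C$ such that, for all $P\in\mathcal P_\kappa$ and all $f$,*
$$e(f)\le C\,e_V(f)^{1/(s+1)},\qquad E\{V(f,Z)-V(f^*,Z)\}^2\le C\,e_V(f).$$
*If $\mathcal F$ is finite and contains $f^*$, then*
$$E\,e(\hat f)\le C\{n^{-1}\log(2|\mathcal F|)\}^{1/(s+1)}.$$

The gated loss is therefore Fisher consistent whenever the dominating path is strict. The condition on negative rewards in Assumption 2 of [4] is not needed. Moreover, Assumptions 3 and 4 of [4] hold throughout $\mathcal P_\kappa$, with $\alpha=1/(s+1)$ and $\beta=1$.

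### 3.2. Lower bounds

Consider the following game with $s\ge0$ rounds. Start with $\mathcal N_0=\mathbb R^m$ and $y^0=0$. In round $j$, a learner names a linear subspace $\mathcal N_j\subset\mathcal N_{j-1}$ of codimension at most $K$ in $\mathbb R^m$. Nature then picks $y^j\in y^{j-1}+\mathcal N_{j-1}$. Nature wins if $y^s+\mathcal N_s$ contains two interior points of $\mathcal C_\kappa$ whose best leaves are unique and different.

In other words, the learner asks for at most $K$ linear combinations of the mean rewards, in $s$ batches. Nature wins if the answers leave the best treatment undetermined.

**Proposition 2.** *Let $0<\kappa\le\min_a\pi_a$. If nature has a winning strategy, then $\liminf_{n\to\infty}n^{1/(s+2)}\Delta_n(K)>0$.*

The dimension bounds in [5, 12] use one subspace of codimension at most $K$ along which a surrogate minimizer does not change. Our proof builds on that idea. It follows a decreasing chain of subspaces as the excess surrogate risk shrinks, and compares the final scale with the sampling error of the same loss. Solving the game gives the next theorem.

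**Theorem 2.** *Let $s\ge0$ be an integer, and suppose that one of the following holds:*

1. *$s=0$;*
2. *$s\ge1$ and $K<s(m^{1/s}-1)$;*
3. *$s\ge1$, the tree is complete binary, and $K<K_s$.*

*Then there is $\kappa_0>0$, depending only on the tree, $\pi$ and $s$, such that for $0<\kappa\le\kappa_0$,*
$$\liminf_{n\to\infty}n^{1/(s+2)}\Delta_n(K)>0.$$

Case 1 is the familiar root-$n$ limit for treatment choice; compare [8]. The proof uses two covariate values and rewards in $\{0,1\}$. The bounds therefore also hold over the larger model given by Assumptions 1 and 2 of [4], with ties allowed. Combining Proposition 1 with Theorems 1 and 2 gives our main conclusions.

**Theorem 3.** *Consider a complete binary tree and $K\ge\log_2m$. Let $s$ be the least positive integer with $K_s\le K$. For every sufficiently small $\kappa>0$,*
$$\Delta_n(K)\asymp n^{-1/(s+1)}\qquad(n\to\infty).$$

**Corollary 1.** *Fix any tree, $s\ge1$ and a sufficiently small $\kappa>0$. The least $K$ with $\Delta_n(K)=O(n^{-1/(s+1)})$ lies between $s(m^{1/s}-1)$ and $sDm^{1/s}$. It equals the lower bound when $s=1$, and when the tree is complete $b$-ary with height divisible by $s$.*

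## 4. Examples

In both examples, $\kappa$ is sufficiently small.

**Example 1.** For the complete binary tree with 1024 leaves, Theorem 3 gives Table 1.

*Table 1. Optimal rates for $m=1024$.*

| Dimension $K$ | Order of $\Delta_n(K)$ |
|---|---|
| 1023 or more | $n^{-1/2}$ |
| 62 to 1022 | $n^{-1/3}$ |
| 29 to 61 | $n^{-1/4}$ |
| 20 to 28 | $n^{-1/5}$ |
| 15 to 19 | $n^{-1/6}$ |
| 10 to 14 | $n^{-1/(21-K)}$ |

**Example 2.** The four-layer tree in the first simulation of [4] has branching numbers $3,2,2$, so $m=12$. Here $W_1=11$, $W_2\le5$ and $W_3\le4$, while $2(\sqrt{12}-1)>4$. The optimal rate is thus $n^{-1/2}$ for $K\ge11$, $n^{-1/3}$ for $5\le K\le10$, and $n^{-1/4}$ for $K=4$.

## 5. Discussion

Under the criterion (2.2), the dimension of HOAL cannot be reduced without losing the root-$n$ rate. On complete binary trees it can be reduced to $\log_2m$, and Theorem 3 gives the exact rate at each step.

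These results concern exponents for a fixed tree, and the constants for the gated loss may be large. The lower bounds are worst-case over $\mathcal F$, so a particular class may do better. They apply to a single convex risk minimization. Procedures that use one fitted model to define the loss for the next are not covered. The exact thresholds for irregular trees remain open.

## Appendix A: Proof of conclusions in Section 2

*Proof of Proposition 1.* For complete trees, use blocks of $h_1,\dots,h_s$ consecutive layers.

For a general tree, we show by induction on $j$ that a node with at most $m^{j/s}$ leaves below it has $W_j\le jDm^{1/s}$. The case $j=0$ is trivial. If the node has at most $m^{(j-1)/s}$ leaves, use $W_j\le W_{j-1}$. Otherwise, let $\mathcal B$ consist of the nodes of its subtree with more than $m^{(j-1)/s}$ leaves. The lowest elements of $\mathcal B$ have disjoint sets of leaves, so $\mathcal B$ is a union of fewer than $m^{1/s}$ downward paths. Hence $|\mathcal E|-1\le Dm^{1/s}$, and the induction hypothesis applies to every exit. □

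## Appendix B: Proof of conclusions in Subsection 3.1

Below, $c$ and $C$ are positive constants that may depend on the tree, $\pi$, $s$, $K$ and $\kappa$.

### B.1. Properties of the gated functions

For a probability vector $\mu$ on $\mathcal I$, let
$$\Lambda(\tau,u)=\sum_i\mu_i\Psi_i(\tau,u)+\|u\|^2,\qquad H(\tau)=\min_u\Lambda(\tau,u).$$

**Lemma S1.** *Consider a node $v_0$ at stage $j$. The constants can be chosen independently of $\mu$ and $\kappa$, with $L$ any sufficiently large number, so that the following hold.*

*(i) Each $\Psi_i$ is jointly convex, Lipschitz and nondecreasing in $\tau$, and $\Psi_i(0,u)=L\|u\|$.*

*(ii) The minimizer of $\Lambda(\tau,\cdot)$ has norm at most a fixed multiple of $\tau$.*

*(iii) Suppose that $r\in\mathbb R^m$ satisfies $r(w)=\mu_{(w,+1)}-\mu_{(w,-1)}$ for all $w\in\mathcal T$, and that $r$ is $\kappa$-dominated on the subtree at $v_0$. Let $\rho=\max_{a\text{ below }v_0}r_a-r_{\mathcal D(u)}$. Then*
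$$\Lambda(\tau,u)-H(\tau)\ge c\min(\rho,\tau^{1/j})^{s+1}.$$

*Proof.* The claims are trivial at a leaf. Assume that they hold at the exits of $\mathcal B$, with functions $\Lambda_q$ and $H_q$. Let $B$ be a common Lipschitz constant of the $\Psi_i^q$, and let $C_1>0$ be a common multiple in (ii). Then $H_q(0)=0$, and $Bt-H_q(t)$ is nondecreasing in $t$.

*Step 1: proof of (i) and (ii).* Consider the convex set $\{(\tau,u):0\le\tau\le1,\ u\in\tau\Omega\}$. On this set, differences of sibling scores are at most $\sqrt2\tau$ in absolute value. Hence $t_q\le\tau$, the partial derivatives of $\Phi$ are bounded, and $N_i$ is Lipschitz.

The function $(t_+)^2/(2p)$ is jointly convex and nonincreasing in $p>0$, and $\tau^{1-1/j}$ is concave. So $\Phi$ is jointly convex. Since $t_q$ is the minimum of some of the summands of $Q$, the function $Q-t_q$ is a maximum of sums of convex functions. Therefore both
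$$\Gamma=\sum_q(Q-t_q)\qquad\text{and}\qquad\Gamma+t_q=Q+\sum_{q'\ne q}(Q-t_{q'})$$
are convex.

By (i), $\Psi_i^q(t,z)$ is a supremum of affine functions whose coefficient $\lambda$ of $t$ lies in $[0,B]$. For each such $\lambda$, the function
$$\lambda t_q+B\Gamma=\lambda(\Gamma+t_q)+(B-\lambda)\Gamma$$
is convex. Taking the supremum, and then the maximum over $q$, shows that $N_i$ is convex.

The minimum in (2.5) is jointly convex by partial minimization. It is Lipschitz, as one sees by writing $u'=\tau\omega$ with $\omega$ in the bounded set $\Omega$. A large $B'$ then makes $\Psi_i$ nondecreasing in $\tau$. Since $N_i(0,0)=0$, we obtain (i).

Take $L$ at least the Lipschitz constant of every $N_i$. Then $\Psi_i=B'\tau+N_i$ on $\tau\Omega$. Projecting $u$ onto $\tau\Omega$ increases neither $\|u\|$ nor any distance in (2.5), so it does not increase $\Lambda$. This proves (ii).

For $\tau>0$, the projection multiplies each $y^v$ and $z$ by a positive number, which does not change the decoded leaf. In proving (iii), we may thus assume that $\tau>0$, $\rho>0$ and $u\in\tau\Omega$.

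*Step 2: a decomposition.* Let $q(y)$ be the exit reached by the decoder. All other exits have $t_q=0$. By (i), the maximum in (2.4) is therefore attained at $q(y)$ for every $i$.

Put $\bar\tau=\tau^{1-1/j}\le1$. Since each $y^v$ sums to zero, $Q=\sum_v|\mathrm{Chi}(v)|\,\|y^v\|^2/(2\bar\tau)$. Hence, with $q=q(y)$,
$$\Lambda(\tau,u)=B'\tau+G(y)+\{\Lambda_q(t_q,z)-H_q(t_q)\},$$
where
$$G(y)=-\sum_wr(w)y_w+\sum_{v\in\mathcal B}\Big(1+\frac{B|\mathcal E||\mathrm{Chi}(v)|}{2\bar\tau}\Big)\|y^v\|^2-\sum_{q'\in\mathcal E}\{Bt_{q'}-H_{q'}(t_{q'})\}.\tag{B.1}$$
The minimizer of $\Lambda_q(t_q,\cdot)$ has norm at most $C_1\tau$. So $B'\tau+G$ is a partial minimum of $\Lambda$ over $\tau\Omega$. It follows that $G$ is convex on $\mathcal Y=\{y:\|y^v\|\le\tau\text{ for all }v\}$, and
$$\Lambda(\tau,u)-H(\tau)=\{G(y)-\min_{\mathcal Y}G\}+\{\Lambda_q(t_q,z)-H_q(t_q)\}.\tag{B.2}$$

*Step 3: the cost of a small margin.* Let $a^*$ be the dominating leaf of the subtree. Put $\zeta=\min(\rho,\tau^{1/j})$ and $\eta=c_0\zeta\bar\tau$, where $c_0\le1/2$ is a small constant. Then $\eta\le c_0\tau$ and $\bar\tau\ge\zeta^{j-1}$.

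Let $v\in\mathcal B$ be a common ancestor of $a^*$ and $\mathcal D(u)$, so that $\omega:=\mathrm{osc}_r(v)\ge\rho\ge\zeta$. Let $w^*$ be the child of $v$ on the path to $a^*$. Define the concave function
$$m_v(y)=y_{w^*}-\max_{w\in\mathrm{Sib}(w^*)}y_w.$$
We claim that, for every $y\in\mathcal Y$,
$$m_v(y)\le\eta\quad\Longrightarrow\quad G(y)-\min_{\mathcal Y}G\ge\kappa\omega\eta/2.\tag{B.3}$$

First suppose that $m_v(y)=\eta$, with the maximum attained at $w$. Raise $y_{w^*}$ by $\eta$ and lower $y_w$ by $\eta$. This increases $\|y^v\|^2$ by $4\eta^2$ and makes the margin at least $2\eta$. If the norm now exceeds $\tau$, rescale $y^v$ to norm $\tau$. The scaling factor is at least $1/2$, and the displacement is at most $2\eta^2/\tau$. The resulting point $y'\in\mathcal Y$ has $m_v(y')\ge\eta$.

We compare the three terms of (B.1) at $y$ and $y'$.

- The first falls by at least $\kappa\omega\eta-2\sqrt m\,\omega\eta^2/\tau$. This uses (2.1) and the bound $\sqrt m\,\omega$ on the norm of the centered means of the children of $v$.
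- The second rises by at most $C\eta^2/\bar\tau$.
- The third does not rise, since no gate decreases. Indeed, the margin at $v$ has not decreased for exits reached through $w^*$. Exits reached through other children of $v$ have zero gate, and all other gates are unchanged.

Thus, for small $c_0$,
$$G(y')\le G(y)-\omega\eta(\kappa-2\sqrt m\,c_0-Cc_0)\le G(y)-\kappa\omega\eta/2.$$

It follows that a minimizer $y^\circ$ of $G$ over the nonempty compact set $\{y\in\mathcal Y:m_v(y)\ge\eta\}$ has $m_v(y^\circ)>\eta$. It is then a local, and hence global, minimizer over $\mathcal Y$. If $m_v(y)\le\eta$, the segment from $y$ to $y^\circ$ contains a point $\tilde y$ with margin $\eta$. Convexity gives $G(y)\ge G(\tilde y)$, which proves (B.3).

*Step 4: proof of (iii).* If some common ancestor $v\in\mathcal B$ has $m_v(y)\le\eta$, the first term of (B.2) is at least $c\zeta^{j+1}\ge c\zeta^{s+1}$.

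Otherwise, the decoder follows the path to $a^*$ through the whole block, and $M_q(y)>\eta$ at the exit reached. Then $t_q\ge\eta^2/(2\bar\tau)\ge c\zeta^{j+1}$. The regret within the subtree at $q$ is still $\rho$. By induction, the second term of (B.2) is at least
$$c\min(\rho,t_q^{1/(j+1)})^{s+1}\ge c\zeta^{s+1}.\qquad\square$$

### B.2. Proof of Theorem 1

Choose the ball $\mathcal U$ to contain all minimizers in Lemma S1(ii) at $\tau=1$. The loss is convex, bounded and Lipschitz on $\mathcal U$.

Fix $x$, and put
$$M=\sum_{w\in\mathcal T}E(|R|\mid X=x,\ A\text{ below }w)\le2m.$$
If $M=0$, all conditional quantities below vanish. Otherwise, let
$$\mu_{(w,\sigma)}=M^{-1}E\{|R|\,I(\mathrm{sgn}R=\sigma)\mid X=x,\ A\text{ below }w\}.$$
The conditional surrogate risk is $M\Lambda(1,u)$. Its minimizer $u^*$ is unique and continuous in $\mu$, which gives a measurable $f^*$.

Let $\rho_x$ be the conditional regret of $\mathcal D(u)$. Apply Lemma S1(iii) to $r=R(x,\cdot)/M$. Since $\rho_x/M\le2$, the conditional excess surrogate risk is at least
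$$cM(\rho_x/M)^{s+1}\ge c(2m)^{-s}\rho_x^{s+1}.$$
Jensen's inequality gives the first claim.

By strong convexity, the conditional excess surrogate risk is also at least $M\|u-u^*\|^2$. Moreover, $|V(u,A,R)-V(u^*,A,R)|\le C|R|\,\|u-u^*\|$ and $E(R^2\mid X=x)\le M$. This gives the second claim.

By the second claim and Bernstein's inequality, the empirical risk of $f$ is at most that of $f^*$ with probability at most $\exp\{-cn\,e_V(f)\}$. Hence $P\{e_V(\hat f)>t\}\le|\mathcal F|e^{-cnt}$, and $E\,e_V(\hat f)\le Cn^{-1}\log(2|\mathcal F|)$. The first claim and Jensen's inequality complete the proof. □

## Appendix C: Proof of conclusions in Subsection 3.2

### C.1. Sublevel sets of a convex surrogate

Fix a convex surrogate of dimension $K$. Let the reward of treatment $a$ be Bernoulli with mean $1/2+\theta_a$. The conditional surrogate risk is
$$J_\theta(u)=J_0(u)+\langle\theta,g(u)\rangle,\qquad g_a(u)=\pi_a\{V(u,a,1)-V(u,a,0)\}.$$
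For $\|\theta\|_\infty\le1/4$, fix a minimizer $u_\theta$. For $t>0$, put
$$F_\theta=J_\theta-J_\theta(u_\theta),\qquad S(\theta,t)=\{u\in\mathcal U:F_\theta(u)\le t\}.$$
Define a seminorm on $\mathbb R^m$, allowing the value $\infty$, by
$$\|v\|_{\theta,t}=t^{-1}\sup_{u,u'\in S(\theta,t)}\langle v,g(u)-g(u')\rangle.$$

**Lemma S2.**

*(a) For each $\theta$, there is a subspace of codimension at most $K$ on which $\|v\|_{\theta,t}\le8\|v\|_1$ for all $t$.*

*(b) If $t'\le t$, then $\|v\|_{\theta,t}\le\|v\|_{\theta,t'}+16\|v\|_1$ and $\|v\|_{\theta,t'}\le(t/t')\|v\|_{\theta,t}$.*

*(c) If $\|\theta'-\theta\|_{\theta,t}\le1/4$, then $S(\theta',t/2)\subset S(\theta,t)\subset S(\theta',2t)$.*

*Proof.* The functions $J_\theta\pm g_a/4$ are conditional risks, so they are convex. Thus the convex function $g_a+4F_\theta$ dominates the concave function $g_a-4F_\theta$. If a convex function dominates a concave function and both are finite on the same convex set, some affine function lies between them [14, Theorem 31.1]. Hence there is an affine map $\ell:\mathbb R^K\to\mathbb R^m$ with
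$$\|g(u)-\ell(u)\|_\infty\le4F_\theta(u),\qquad u\in\mathcal U.$$
Replacing $g$ by $\ell$ changes $\|v\|_{\theta,t}$ by at most $8\|v\|_1$.

For (a), take the subspace of those $v$ for which $\langle v,\ell\rangle$ is constant.

For (b), convexity gives $u_\theta+(t'/t)\{S(\theta,t)-u_\theta\}\subset S(\theta,t')$. So the seminorm defined by $\ell$ is nonincreasing in $t$, which proves the first inequality. The second follows from $S(\theta,t')\subset S(\theta,t)$.

For (c), note that $J_{\theta'}-J_\theta$ varies by at most $t/4$ on $S(\theta,t)$. If $u\notin S(\theta,t)$, the segment from $u_\theta$ to $u$ contains a point $\tilde u$ with $F_\theta(\tilde u)=t$. Then $J_{\theta'}(\tilde u)-J_{\theta'}(u_\theta)\ge3t/4$, and convexity gives $F_{\theta'}(u)\ge3t/4$. This proves the first inclusion. In particular, $u_{\theta'}\in S(\theta,t)$, so $F_{\theta'}\le t+t/4$ on $S(\theta,t)$. □

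We next consider a sequence of surrogates indexed by $n$. To avoid repeatedly extracting subsequences, we take all limits along a fixed free ultrafilter. Every bounded sequence then has a limit, and "for large $n$" means on a set in the ultrafilter. For sequences $\theta=(\theta_n)$ and $t=(t_n)$, define the linear subspace
$$\mathcal N(\theta,t)=\Big\{\lim v_n:\ (v_n)\text{ is bounded and }\lim\|v_n\|_{\theta_n,t_n}<\infty\Big\}\subset\mathbb R^m.$$
It has three properties.

- **(N1)** Its codimension is at most $K$. Take limits of orthonormal bases of the subspaces in (a).
- **(N2)** If $t'_n\le t_n$, then $\mathcal N(\theta,t')\subset\mathcal N(\theta,t)$, with equality when $t_n/t'_n$ is bounded. This follows from (b).
- **(N3)** If $\|\theta'_n-\theta_n\|_{\theta_n,t_n}\to0$, then $\mathcal N(\theta',t)=\mathcal N(\theta,t)$. Indeed, (c) gives $\mathcal N(\theta',2t)\subset\mathcal N(\theta,t)\subset\mathcal N(\theta',t/2)$, and (N2) applies.

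### C.2. Proof of Proposition 2

Suppose that the conclusion fails. Along an infinite set of $n$, there are then surrogates whose worst-case risks $\Delta'_n$ are $o(n^{-1/(s+2)})$. Take the ultrafilter on this set. Choose positive sequences $\varepsilon=\varepsilon_n$ and $\delta=\delta_n$ with
$$\Delta'_n/\varepsilon\to0,\qquad\varepsilon/\delta\to0,\qquad n\delta^{s+2}\to0.$$
We mostly suppress the index $n$. Let $\mathbf 1_a$ be the $a$th unit vector and $\mathbf 1$ the vector of ones. Since $\kappa\le\min_a\pi_a$, we have $\mathbf 1_a\in\mathcal C_\kappa$.

*Step 1: the initial scale.* Put
$$t_1=\max_{\|\theta\|_\infty\le\delta}F_\theta(u_0),\qquad t_j=t_1\delta^{j-1}.$$
Suppose that $t_1=0$, and take $a\ne\mathcal D(u_0)$. Then $u_0$ minimizes $J_{\delta\mathbf 1_a}$ and has regret $\delta$. The class containing only this constant function gives $\Delta_n'\ge\delta$. So $t_1>0$ for large $n$.

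For $u\in S(0,t_1)$ and $\|\theta\|_\infty\le\delta$, the inequality $J_\theta(u)\ge J_\theta(u_0)-t_1$ gives $\langle\theta,g(u)-g(u_0)\rangle\ge-2t_1$. Thus $\|g(u)-g(u_0)\|_1\le2t_1/\delta$, and
$$\|v\|_{0,t_1}\le4\|v\|_\infty/\delta.\tag{C.1}$$

*Step 2: a wrong decision with small surrogate risk.* We play against nature's winning strategy. For $j=0,\dots,s$, we construct a sequence $\theta^j$ with $\theta^j/\varepsilon\to y^j$ and the following property:
$$\text{each }v\in\mathcal N_j\text{ is the limit of a bounded sequence }v_n\text{ with }\|\varepsilon v_n\|_{\theta^j,t_{j+1}}\to0.\tag{C.2}$$
For $j\ge1$, we also ensure that $\mathcal N_j=\mathcal N(\theta^j,t_j)$. For $j=0$, take $\theta^0=0$ and use (C.1).

In round $j$, let the learner name $\mathcal N_j=\mathcal N(\theta^{j-1},t_j)$. This is a legal move by (N1) and (N2). Nature replies with $y^j=y^{j-1}+v$, where $v\in\mathcal N_{j-1}$. Take $v_n\to v$ from (C.2) at index $j-1$, and set $\theta^j=\theta^{j-1}+\varepsilon v_n$. By (N3), $\mathcal N(\theta^j,t_j)=\mathcal N_j$.

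Every element of $\mathcal N_j$ is therefore a limit of vectors $v'_n$ with $\lim\|v'_n\|_{\theta^j,t_j}<\infty$. By Lemma S2(b),
$$\|\varepsilon v'_n\|_{\theta^j,t_{j+1}}\le(\varepsilon/\delta)\|v'_n\|_{\theta^j,t_j}\to0.$$
This proves (C.2) at index $j$.

At the end, $y^s+\mathcal N_s$ contains interior points $y^+$ and $y^-$ of $\mathcal C_\kappa$ with different unique best leaves. By (C.2), there are sequences $\theta^\pm$ with $\theta^\pm/\varepsilon\to y^\pm$ and $\|\theta^\pm-\theta^s\|_{\theta^s,t_{s+1}}\to0$. For large $n$, both lie in $\mathcal C_\kappa$.

By Lemma S2(c), the point $\bar u=u_{\theta^s}$ belongs to both sets $S(\theta^\pm,2t_{s+1})$. Its decoded leaf is wrong for at least one of the two parameters, say $\bar\theta$. Hence, for some $c>0$ independent of $n$,
$$\bar\theta\in\mathcal C_\kappa,\qquad F_{\bar\theta}(\bar u)\le2t_1\delta^s,\qquad\max_a\bar\theta_a-\bar\theta_{\mathcal D(\bar u)}\ge c\varepsilon.\tag{C.3}$$

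*Step 3: the scale of the sampling error.* The cube $[-\delta,\delta]^m$ lies in the convex hull of $-\delta\mathbf 1$ and the points $-\delta\mathbf 1+2m\delta\mathbf 1_a$. All of these points belong to $\mathcal C_\kappa$. Since $F_\theta(u_0)$ is convex in $\theta$, one of them, say $\theta^\sharp$, has $F_{\theta^\sharp}(u_0)\ge t_1$.

Let $N=\lceil\delta\sqrt n\rceil$, $\vartheta_k=k\theta^\sharp/N$ and $u^{(k)}=u_{\vartheta_k}$. Because $u^{(0)}$ minimizes $J_0$,
$$\langle\theta^\sharp,g(u^{(0)})-g(u^{(N)})\rangle\ge t_1.$$
So some $k<N$ has $\langle\theta^\sharp,g(u^{(k)})-g(u^{(k+1)})\rangle\ge t_1/N$.

Put $\vartheta'=\vartheta_{k+1}+\theta^\sharp/(\delta\sqrt n)$. Then $\|\vartheta'-\vartheta_k\|_\infty\le4m/\sqrt n$. Since $u^{(k+1)}$ minimizes $J_{\vartheta_{k+1}}$,
$$J_{\vartheta'}(u^{(k)})-J_{\vartheta'}(u^{(k+1)})\ge\frac{t_1}{N\delta\sqrt n}>2t_1\delta^s\tag{C.4}$$
for large $n$. The last inequality holds because $N\delta^{s+1}\sqrt n\le n\delta^{s+2}+(n\delta^{2s+2})^{1/2}\to0$.

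*Step 4: the distribution and the class.* Let $X$ be uniform on two points $x_1,x_2$. Under $P$, give them the parameters $\bar\theta$ and $\vartheta_k$, so that $P\in\mathcal P_\kappa$. Define $\mathcal F=\{f^*,f\}$ by
$$f^*(x_1)=u_{\bar\theta},\quad f^*(x_2)=u^{(k)},\qquad f(x_1)=\bar u,\quad f(x_2)=u^{(k+1)}.$$
Under $P$, the function $f^*$ is a population minimizer and $e(f)\ge c\varepsilon/2$.

Let $P'$ be obtained by replacing $\vartheta_k$ with $\vartheta'$. By (C.3) and (C.4), the sum
$$T=\sum_{i=1}^n\{V(f,Z_i)-V(f^*,Z_i)\}$$
has negative mean under $P'$.

We show that $P'(T<0)$ is bounded away from zero, taking expectations under $P'$. Each of the $4m$ values of $Z$ has probability at least $p=\min_a\pi_a/8$. A centered summand $\xi$ therefore satisfies $\xi^2\le E\xi^2/p$. Consequently, $\bar T=T-ET$ has
$$E\bar T^4\le(3+1/p)(E\bar T^2)^2.$$
If $\bar T=0$ almost surely, then $P'(T<0)=1$. Otherwise, Hölder's inequality gives $(E|\bar T|)^2\ge(E\bar T^2)^3/E\bar T^4$. Since $\bar T$ is centered, the Cauchy–Schwarz inequality gives $(E|\bar T|/2)^2\le E\bar T^2\,P'(\bar T<0)$. Thus
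$$P'(T<0)\ge\frac1{4(3+1/p)}.$$

The likelihood ratio $dP'/dP$ of one observation has second moment at most $1+C/n$ under $P$. By the Cauchy–Schwarz inequality, $P(T<0)\ge e^{-C}P'(T<0)^2$. On the event $T<0$ we have $\hat f=f$. Hence $\Delta'_n\ge c'\varepsilon$ for some $c'>0$, a contradiction. □

### C.3. Proof of Theorem 2

By Proposition 2, it suffices to give a winning strategy for nature. We reduce the game to one about signs and then use an adversary argument, as in the study of selection in rounds [11].

*Step 1: from signs to reward vectors.* Let $I_0$ be the set of nonroot nodes that are not the leftmost child of their parent. Then $|I_0|=m-1$. An assignment of signs to $I_0$ is *admissible* if each sibling group has at most one positive node. It selects that node, or the leftmost child if there is none. Following the selected children from the root selects a leaf.

Let $\gamma=1/(4m^s)$, $\gamma_0=\gamma^{s+1}/2$ and $\eta=\gamma_0/10$. Extend $z\in\mathbb R^{I_0}$ by zero on the leftmost children. Give the root the value $Y=0$. For a child $w$ of a node $v$ at depth $l$, put
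$$Y(w)=Y(v)+\eta^l\Big(z_w-\sum_{w'\in\mathrm{Chi}(v)}\frac{\pi_{w'}}{\pi_v}z_{w'}\Big).$$
The leaf values form a vector $\mathcal Lz\in\mathbb R^m$, which is linear in $z$. Its node means are the values $Y(w)$.

Suppose that $z$ has admissible signs and $\gamma_0\le|z_w|\le1$ on $I_0$. At a node $v$ of depth $l$, the selected child leads its siblings by at least $\gamma_0\eta^l$. The leaves below $v$ are within $4\eta^l$ of $Y(v)$, so $\mathrm{osc}(v)\le8\eta^l$. Since $\gamma_0\eta^l>8\eta^{l+1}$, every leaf below the selected child exceeds every leaf below its siblings.

Thus the selected leaf is the unique best leaf of $\mathcal Lz$, and (2.1) is strict for $\kappa<\gamma_0/8$. Set $\kappa_0=\min(\gamma_0/10,\min_a\pi_a)$. Then $\mathcal Lz$ is an interior point of $\mathcal C_\kappa$ for $\kappa\le\kappa_0$.

*Step 2: from linear queries to sign queries.* Let $\mathcal Z_j=\{z:\mathcal Lz\in\mathcal N_j\}$. These subspaces decrease and have codimension at most $K$ in $\mathbb R^{I_0}$. In round $j$, nature chooses $I_j\subset I_{j-1}$ such that restriction to $I_j$ is a bijection from $\mathcal Z_j$ to $\mathbb R^{I_j}$, and
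$$\|z\|_\infty\le m^j\|z_{I_j}\|_\infty,\qquad z\in\mathcal Z_j.\tag{C.5}$$
To do so, restrict a basis matrix of $\mathcal Z_j$ to the rows $I_{j-1}$, and choose a full-size minor of largest absolute value. By Cramer's rule, each of these rows is a combination of the chosen rows with coefficients in $[-1,1]$. This gives (C.5) by induction.

Call the nodes of $I_{j-1}\setminus I_j$ *queried* in round $j$, and let $k_j$ be their number. Then $\sum_{j=1}^sk_j\le K$. Nature gives these nodes signs $\sigma_w$, as specified in Steps 3 and 4. Starting from $z^0=0$, it takes the unique $z^j\in z^{j-1}+\mathcal Z_{j-1}$ that equals $\sigma_w\gamma^j$ at the newly queried nodes and zero on $I_j$. It plays $y^j=\mathcal Lz^j$.

Given any admissible completion of the signs on $I_s$, define $z^{s+1}$ in the same way, with $I_{s+1}=\emptyset$. By (C.5), $\|z^i-z^{i-1}\|_\infty\le m^s\gamma^i$. A coordinate set to $\pm\gamma^j$ therefore changes afterward by at most
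$$m^s\sum_{i>j}\gamma^i\le\gamma^j/3.$$
So $z^{s+1}$ has the assigned signs and satisfies the conditions of Step 1. Moreover, $\mathcal Lz^{s+1}\in y^s+\mathcal N_s$.

Call a leaf *open* if some admissible completion of the current signs selects it. We have shown that nature wins if two leaves are open after round $s$. This settles case 1.

*Step 3: arbitrary trees.* For an admissible partial assignment, a leaf is open exactly when its path has no negative node and no node with a positive sibling.

In round $j$, group the open leaves by the deepest newly queried node on their path. Use one further group for leaves with no such node. Choose a largest group. Give a positive sign to the newly queried nodes on the path to the node defining that group, if there is one. Give a negative sign to all other newly queried nodes.

The assignment remains admissible, since the new positive nodes lie on the path of an open leaf. All leaves of the chosen group remain open. After $s$ rounds, the number of open leaves is therefore at least
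$$\frac m{\prod_j(k_j+1)}\ge\frac m{(1+K/s)^s}.$$
This exceeds one in case 2.

*Step 4: complete binary trees.* Here every assignment is admissible. Call a nonleaf node *decided* if its right child has a sign. Define the rank of a leaf to be zero. A decided node has the rank of its selected child. An undecided node has one plus the smaller rank of its children. Initially the root has rank $h$, and two leaves are open as long as its rank is positive.

We claim that $k$ new queries in a subtree can be answered so that its rank falls by at most $\lfloor\log_2(k+1)\rfloor$. We use induction on the height. If the top node is not newly decided, apply the claim to its two children. If it is newly decided, select a child whose subtree has at most $(k-1)/2$ newly decided nodes. The rank then falls by at most
$$1+\lfloor\log_2\{(k+1)/2\}\rfloor=\lfloor\log_2(k+1)\rfloor.$$

With this strategy, the rank of the root can reach zero only if the integers $h_j=\lfloor\log_2(k_j+1)\rfloor$ sum to at least $h$. In that case $K\ge\sum_j(2^{h_j}-1)\ge K_s$. Nature therefore wins in case 3. □

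### C.4. Proofs of Theorem 3 and Corollary 1

For Theorem 3, the upper bound follows from $W_s\le K_s\le K$ and Theorem 1. For the lower bound, apply Theorem 2 with $s-1$ in place of $s$. Use case 1 if $s=1$, and case 3 otherwise, since then $K<K_{s-1}$.

Corollary 1 follows from Theorem 1, Proposition 1, the identity $W_1=m-1$, and case 2 of Theorem 2. □
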